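# Restless Bandits with Arbitrary Switching Costs: Nearly Tight Relaxations and a Quasi-Polynomial Approximation Scheme for Quickly Recovering Projects

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the discounted restless bandits problem with switching costs, one server moves among $N$ independent Markovian projects. The linear programming relaxation that keeps the marginals of the occupation measure on $k$ projects can be off by a constant until $k$ is of order $N$. We add one polyhedral constraint, built by random sampling. The order then needed is governed by the *footprint* $m$, which is roughly the number of projects that still show the effect of past visits at any one time.

Normalize the rewards to $[0,1]$, and let $n$ bound $N$, the number of states per project, the effective horizon and $1/\varepsilon$. For every matrix of switching costs, order $O((m+1)\log n/\varepsilon)$ yields, with high probability, a performance bound and a policy whose values differ by at most $\varepsilon$. The running time is $\exp(O((m+1)\log^2 n/\varepsilon))$ times a polynomial in the input length. The footprint is zero if visits do not affect the dynamics. It is $O(\tau\log n)$ if the passive dynamics mix in $\tau$ periods, whatever the active dynamics.

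This gives a randomized quasi-polynomial additive approximation scheme for projects that recover from visits in polylogarithmic time. Under Gap-ETH, this class has no polynomial-time scheme. Without independence, approximation within a constant is PSPACE-hard, even if visits have no effect.

## I. Introduction

The multi-armed bandit problem asks how one server should divide its time among $N$ projects, each a Markov chain that moves only when served. Gittins and Jones [2] solved it by an index rule. This solution does not survive two natural modifications. If idle projects keep evolving, we obtain Whittle's restless bandits problem [3], which is PSPACE-hard [4]. If changing projects has a cost, no index rule is optimal in general [5]. The surveillance of several sites by one vehicle has both features.

Le Ny and Feron [1] studied this combination, the restless bandits problem with switching costs (RBSC), with no restriction on the cost matrix; see also [7]. Following Bertsimas and Niño-Mora [6], they obtained a performance bound from the single-project marginals of the occupation measure. Their paper leaves three matters open. It notes that marginals on several projects give tighter bounds, but does not determine how many are needed. It proposes to rebuild a joint occupation measure from the marginals, but has no justification for doing so. Finally, it asks for special cases that admit a worst-case guarantee.

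We address all three with one construction. We strengthen the relaxation of order $k$ by requiring that a measure rebuilt from the marginals be nearly feasible. Its solution then gives both a bound and a policy. With rewards in $[0,1]$ and $n$ as in the abstract, the two are within $\varepsilon$ of each other, with high probability, at the following orders.

| Projects (independent) | Order $k$ | Size of the linear program |
|---|---|---|
| Dynamics unaffected by visits | $O(\log n/\varepsilon)$ | $\exp O(\log^2 n/\varepsilon)$ |
| Recovering from visits in $\tau$ periods | $O(\tau\log^2 n/\varepsilon)$ | $\exp O(\tau\log^3 n/\varepsilon)$ |
| Arbitrary, with discount factor and $\varepsilon$ fixed | $O(\log n)$ | $\exp O(\log^2 n)$ |

The switching costs need not be separable or symmetric, and need not satisfy the triangle inequality. In particular, moves can be forbidden, and travel times can be represented by chains of dummy projects.

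The idea is as follows. Suppose the controller gives up observing a random fraction $\varepsilon$ of the projects and simulates them instead. Its route has the same law as before, so it pays the same switching costs, and it loses at most a fraction $\varepsilon$ of the reward. However, an interaction among $j$ projects now survives in the occupation measure only with probability $(1-\varepsilon)^j$. When the footprint is small, low-order marginals therefore determine this measure accurately enough for the errors to be summed over the whole horizon.

Guarantees for related models rely on structured costs. Reference [8] gives a 2-approximation for monotone restless bandits with set-up and tear-down costs. Reference [9] gives a constant factor for a hitting problem with frozen passive projects and metric costs. If visits have no effect and the costs are metric, the loss version of RBSC is a metrical task system. These admit $O(\log^2 N)$-competitive algorithms [11], and [12] finds near-optimal policies when the tasks come from one Markov chain. Viewed as one chain, our projects have exponentially many states.

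For general dynamics, sparse sampling [10] is polynomial for a fixed discount factor and accuracy, but exponential in the horizon. The methods of [13], [14] avoid this exponential for certain packing and convex problems, using only a simulator. Theorem 1(c) shows that a simulator is unlikely to suffice here. To our knowledge, no approximation scheme subexponential in both $N$ and the horizon was known for unrestricted switching costs, even when visits have no effect.

Several of our tools are borrowed. The orthogonal decomposition and its behavior under noise are standard [15, Ch. 8]. Random restrictions of high-entropy distributions are used for linear programming lower bounds in [16]. Abbasi-Yadkori, Bartlett and Malek [17] optimize over a subspace of occupation measures, estimate constraint violations by sampling, and extract a policy from a nearly feasible point; see also [18]. Lemmas 3 and 4 are versions of their steps. Their guarantee is relative to the chosen subspace. Our contribution is an explicit small subspace that provably competes with all policies.

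Section II formulates the problem and defines the footprint. Section III discusses complexity and constructs the relaxation. Section IV describes the policy and proves the main result, Theorem 2.

## II. Exact Formulation of the RBSC

### A. The Model

There are $N\ge2$ projects, also called sites. Site $i$ has a state space $S_i$, with $|S_i|\le S$. In period $t$ the server is at a site $s_t$, with $s_1=1$. It observes the vector $X_t$ of all states, chooses a site $a_t=s_{t+1}$, and pays $c_{s_ta_t}$.

The chosen site $i$ earns $r_i^1(x_i)$ and moves according to a matrix $P_i^1$. Every other site $i$ earns $r_i^0(x_i)$ and moves according to $P_i^0$. *The transitions of different sites are independent, and the initial law $\nu=\bigotimes_i\nu_i$ is a product.* We write $P^a$ for the joint kernel when site $a$ is chosen. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. All data are rational.

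We make two normalizations. First, let $h_i=(\mathrm{Id}-\alpha P_i^0)^{-1}r_i^0$. Replace $r_i^0$ by $0$ and $r_i^1$ by
$$r_i=r_i^1-r_i^0+\alpha(P_i^1-P_i^0)h_i .$$
By telescoping, this shifts the value of every policy by the same constant. After adding a common constant and rescaling rewards and costs together, we may assume that $r_i\in[0,1]$. All errors are measured in these units.

Second, solve the deterministic problem $h(s)=\min_a\{c_{sa}+\alpha h(a)\}$ and replace $c_{sa}$ by $c_{sa}+\alpha h(a)-h(s)$. Again all values shift by a constant. The costs are now nonnegative, and each site has a move of cost zero. An optimal policy never makes a move costing more than $H$, since this exceeds all remaining discounted reward. We therefore allow only moves with $c_{sa}\le H$, and all sums over $(s,a)$ range over these moves.

For a policy $u$, define
$$R(u)=(1-\alpha)\,\mathbb E^u\sum_{t\ge1}\alpha^{t-1}r_{a_t}(X_t^{a_t}),\qquad C(u)=(1-\alpha)\,\mathbb E^u\sum_{t\ge1}\alpha^{t-1}c_{s_ta_t}.$$
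Its value is $Z(u)=R(u)-C(u)$, and $Z^*$ is the optimal value.

### B. State-Action Frequencies

Fix rational accuracies $\varepsilon,\delta\in(0,1)$, and put
$$T=\lceil H\ln(2/\delta)\rceil,\qquad n=\max\{N,S,H,1/\delta\}.$$
Then $\alpha^T\le\delta/2$. The occupation measure of a policy is
$$\rho_t(x;s,a)=\mathbb P(X_t=x,\ s_t=s,\ a_t=a),\qquad t\le T.$$
For any real vector $\rho$ with these indices, define the residuals
$$
\begin{aligned}
b_1(x,s)&=\sum_a\rho_1(x;s,a)-\nu(x)1_{\{s=1\}},\\
b_t(x,s)&=\sum_a\rho_t(x;s,a)-\sum_{x',s'}\rho_{t-1}(x';s',s)P^s(x',x),\quad 2\le t\le T.
\end{aligned}\tag{1}
$$
The occupation measures are exactly the nonnegative vectors with zero residuals.

### C. The Footprint of the Server

Let $Y_t$ be the state vector at time $t$ if no site is ever visited. Its law is the product of the distributions $q_t^i=\nu_i(P_i^0)^{t-1}$. Put $\lambda=N^2S\ge4$.

*Definition 1:* An instance has *footprint at most $m$* if, for every policy and every $t\le T$, we can couple $X_t$ and $Y_t$ so that the number $D$ of sites where they differ satisfies $\mathbb E\lambda^D\le\lambda^m$.

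*Definition 2:* A site is *uncontrolled* if $P_i^0=P_i^1$. It is *$\tau$-recovering*, for an integer $\tau\ge1$, if its states can be partitioned into classes so that:

1. the law of the next class depends only on the current class, and not on the action;
2. from any two states in the same class, the laws after $\tau$ passive steps are within total variation distance $1/2$.

With one class, this says only that the passive chain mixes in $\tau$ steps. The active dynamics are then arbitrary. Several classes allow an uncontrolled component, such as local weather, which may evolve arbitrarily slowly.

*Proposition 1:* The footprint is at most

- (a) $0$, if all sites are uncontrolled;
- (b) $m_0+\tau(\log_2\lambda+3)$, if all but $m_0$ sites are $\tau$-recovering;
- (c) $\min\{N,T\}$, for every instance.

*Proof:* In (a), take $Y=X$. In (c), let each site follow $Y$ until its first visit.

For (b), generate $Y$ independently on the $m_0$ exceptional sites, which contribute at most $m_0$ to $D$. On the other sites, start with $Y_1=X_1$. Divide the $t-1$ transitions into blocks of length $\tau$, the first possibly shorter. We keep $X^i$ and $Y^i$ in the same class at all block boundaries.

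In each block, independently for each site, draw a passive path $W^i$ from the current state of $X^i$. Let $X^i$ follow $W^i$ until its first visit in the block. From then on, draw each transition of $X^i$ from the appropriate matrix, conditioned on the class of the next state of $W^i$. By condition 1, this gives $X$ the correct law.

Next, couple the endpoint of $Y^i$ maximally with that of $W^i$. The two endpoint laws give the same mass to each class, so the coupling can be chosen to preserve classes. The endpoints agree surely if the starting states agree, and otherwise with probability at least $1/2$.

Let $D_j$ count the disagreements on recovering sites after block $j$. At most $\tau$ sites are visited in a block, and on all others $X^i=W^i$. Hence, for $z\ge1$,
$$\mathbb E[z^{D_j}\mid\text{earlier blocks}]\le z^\tau\left(\frac{1+z}{2}\right)^{D_{j-1}}.$$
Iterating from $z=\lambda$ gives
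$$\mathbb E\lambda^{D}\le\lambda^{m_0}\prod_{j\ge0}\bigl(1+(\lambda-1)2^{-j}\bigr)^\tau .$$
The first $\lceil\log_2\lambda\rceil$ numbers in parentheses are at most $\lambda$. The product of the others is at most $e^2\le\lambda^2$. ■

We use the footprint only through the next lemma. Define product distributions $\pi_t=\bigotimes_i\pi_t^i$ of full support by
$$\pi_t^i(x_i)=\Bigl(1-\frac1N\Bigr)q_t^i(x_i)+\frac1{N|S_i|}.$$

*Lemma 1:* If the footprint is at most $m$, then for every policy and every $t\le T$,
$$\sum_x\frac{\mathbb P(X_t=x)^2}{\pi_t(x)}\le\Lambda:=6N\lambda^m.$$

*Proof:* Let $\mu_j(x)=\mathbb P(X_t=x,\ D=j)$. Since $(1-1/N)^{-N}\le4$ and $NS\,\pi_t^i\ge1$,
$$\mu_j(x)\le\sum_{|A|=j}\ \prod_{i\notin A}q_t^i(x_i)\le4N^j(NS)^j\pi_t(x)=4\lambda^j\pi_t(x).$$
By the Cauchy–Schwarz inequality, the sum to be bounded is at most
$$(N+1)\sum_{j=0}^N\sum_x\frac{\mu_j(x)^2}{\pi_t(x)}\le4(N+1)\,\mathbb E\lambda^D\le\Lambda.\qquad■$$

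## III. Linear Programming Relaxation of the RBSC

### A. Complexity of the Problem

We first record what a guarantee cannot be expected to achieve. This subsection is not needed for the proof of Theorem 2.

Gap-ETH [21], [22] asserts that the following holds for some constants $\kappa,\beta,K_0>0$. Given a 3-CNF formula with $v$ variables and at most $K_0v$ clauses, no randomized algorithm running in time $O(2^{\kappa v})$ can distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.

*Theorem 1:* The following statements hold with $H$ polynomially bounded in the size of the instance.

- (a) Under Gap-ETH, there is $\varepsilon_0>0$ such that $Z^*$ cannot be approximated within $\varepsilon_0$ in time $n^{o(\log n)}$, where $n=\max\{N,S,H\}$. This holds even for $O(\log^2n)$-recovering sites with footprint $O(\log n)$.
- (b) For uncontrolled sites, it is PSPACE-hard to distinguish $Z^*=1$ from $Z^*\le1-1/(6H)$.
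- (c) Suppose independence is dropped, and the rewards are driven by one observed, uncontrolled Markov chain given by a polynomial-time simulator. Then it is PSPACE-hard to distinguish $Z^*\ge0.9$ from $Z^*\le0.1$.

For (b) and (c) we use Shen's version [20] of the proof that IP = PSPACE [19], in the following form. From a quantified Boolean formula one can construct in polynomial time:

- a number of steps $L$ and a prime $q\ge40L$ of polynomial size;
- an explicit set $\Omega$ with an initial element $\omega_0$;
- indices $j(1),\dots,j(L)$, possibly repeated, and nonempty relations $A_l\subset\Omega\times\mathbb F_q\times\Omega$.

These define a game with independent uniform coins $\xi_j\in\mathbb F_q$. At step $l$, the player is shown $\xi_{j(l)}$ and must choose $\omega_l$ with $(\omega_{l-1},\xi_{j(l)},\omega_l)\in A_l$. The player wins by completing all steps. If the formula is true, the player can always win. Otherwise, the probability of winning is at most $1/20$.

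To obtain this form, take the formula in CNF, and use innermost existential copies so that each variable occurs at most three times. Every message of the protocol is then a univariate polynomial of degree at most three. A verifier that can reread old coins needs only $O(1)$ field elements of memory: the current claim, the current message, and partial products in the final evaluation. These make up $\Omega$. Steps that need no coin are given a dummy one.

*Proof of Theorem 1:* (a) Take a formula with $v$ variables and $w$ clauses, where $v/3\le w\le K_0v$. Divide the variables evenly among $N=\lceil\sqrt v\rceil$ sites. Each site stores a clock and the values of its variables. There are no switching costs.

In period $j\le v$, variable $j$ becomes true if its site is visited, and false otherwise. In period $v+j$, for $j\le w$, a visited site pays 1 if one of its variables satisfies clause $j$. All other rewards are zero. After period $v+w$, each site enters a single absorbing state.

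Set $H=v+w$. Each of the first $H$ periods has weight $(1-\alpha)\alpha^{t-1}\ge1/(eH)$. The two cases of Gap-ETH therefore differ in value by at least $\beta/(4e)$. Finally, $n=2^{\Theta(\sqrt v)}$, the footprint is at most $N$, and the sites are $H$-recovering with classes given by the clock.

(b) Give step $l$ of the game one slot of four periods for each triple $e=(\omega,\xi,\omega')\in A_l$. Create holding sites $(l,\omega)$, one site for each coin, and an entry and an exit site for each slot. The server starts at $(0,\omega_0)$. Staying at a holding site is free, as are the moves
$$(l-1,\omega)\to\text{entry}_{l,e}\to\text{coin }j(l)\to\text{exit}_{l,e}\to(l,\omega').$$
All other moves cost 1.

Every site has a clock. It pays 1 when open and 0 otherwise, according to the following schedule.

- Site $(l,\omega)$ is open during steps $l$ and $l+1$, and stays open forever if $l=L$.
- An entry site is open only in the first period of its slot, and an exit site only in the third.
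- A coin site draws its value at the start of the first step that uses it. It is open only in the second period of those slots that use it and whose $\xi$ equals this value.

These sites are independent and uncontrolled. To net 1 in every period, the server must pass through exactly one slot of each step, and these slots must form a winning play. Conversely, a winning strategy nets 1 in every period.

Let $H-1$ be the total length of the steps. If the formula is false, then with probability at least $1/2$ one of the first $H$ periods nets at most 0. Thus $Z^*\le1-1/(2eH)\le1-1/(6H)$.

(c) For $z\in\mathbb F_q^3$ and $\zeta\in\mathbb F_q$, let $\phi(z,\zeta)=(\zeta,\ z_1+z_2\zeta+z_3\zeta^2)$. The sites are a sink, the triples $(l,\omega,f)$ with $f\in\mathbb F_q^2$, and the triples $(l,\omega,z)$ with $z\in\mathbb F_q^3$. The server starts at $(0,\omega_0,(0,0))$. The following moves are free:
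$$
\begin{aligned}
(l-1,\omega,f)&\to(l,\omega',(f,\xi))&&\text{if }(\omega,\xi,\omega')\in A_l,\\
(l,\omega,z)&\to(l,\omega,\phi(z,\zeta))&&\text{for any }\zeta.
\end{aligned}
$$
It is also free to move to the sink, to stay there, or to stay at a site $(L,\omega,f)$. Set $H=20L$. All other moves cost $2H$, so an optimal policy never uses them.

The chain reveals $\xi_{j(l)}$ in period $2l-1$, and a fresh uniform $\zeta_l$ in period $2l$. Define
$$f_0^*=(0,0),\qquad z_l^*=(f_{l-1}^*,\xi_{j(l)}),\qquad f_l^*=\phi(z_l^*,\zeta_l).$$
From period $2L$ on, the sites $(L,\omega,f_L^*)$ pay 1. All other rewards are zero. If the formula is true, the server can use the true coins and play a winning strategy, so $Z^*\ge\alpha^{2L}\ge0.9$.

Now suppose the formula is false, and let $z_l,f_l$ be the labels along the server's path. If $z_l\ne z_l^*$, then $f_l=f_l^*$ requires $\zeta_l$ to be a root of a nonzero polynomial of degree at most two. This polynomial is fixed before $\zeta_l$ is drawn. Moreover, $f_l\ne f_l^*$ implies $z_{l+1}\ne z_{l+1}^*$. So outside an event of probability at most $2L/q$, a server that is paid has $z_l=z_l^*$ for all $l$, and has therefore won the game. Hence $Z^*\le1/20+2L/q\le0.1$. ■

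### B. Marginals of Order k

For each set $I$ of at most $k$ sites, where $k\ge1$, introduce variables $y_t^I(x_I;s,a)$. Let $Q_k$ be the polytope defined by three conditions:

- the variables are nonnegative;
- summing $y_t^I$ over a coordinate $i\in I$ gives $y_t^{I\setminus\{i\}}$;
- each $y^I$ has zero residuals in (1), with $\nu$ and $P^s$ restricted to the sites in $I$.

Each $y_t^I$ is then a probability vector. Since $P^s$ is a product, the marginals of every policy belong to $Q_k$. Define
$$
R(y)=(1-\alpha)\sum_{t,s,a,x_a}\alpha^{t-1}r_a(x_a)\,y_t^{\{a\}}(x_a;s,a),\qquad
C(y)=(1-\alpha)\sum_{t,s,a}\alpha^{t-1}c_{sa}\,y_t^{\emptyset}(s,a).
$$
Maximizing $R-C$ over $Q_1$ is the time-indexed version of the relaxation in [1]. Raising $k$ is not by itself an effective remedy.

*Proposition 2:* For every $N\ge2$, there is an instance with uncontrolled two-state sites and no switching costs such that $Z^*\le3/4$, while $\max_{Q_k}R\ge(1-\alpha^T)(1-k/N)$ for all $k\le N$.

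*Proof:* In every period, let each site independently be in state 1 with probability $1/N$, and in state 0 otherwise. Its reward is its state. Then $Z^*=1-(1-1/N)^N\le3/4$.

Let $\mathbf 1_z$ denote the point mass at $z$, let $e_j$ be the $j$th unit vector, and put $\kappa=1-k/N$. Consider the signed vector
$$\rho_t(\cdot\,;s,a)=\frac{p_t(s)}{N}\Bigl[\nu+\kappa\Bigl(\mathbf 1_{e_a}-\frac1N\sum_j\mathbf 1_{e_j}\Bigr)\Bigr],$$
where $p_1$ is concentrated on site 1 and $p_t$ is uniform for $t>1$. It has zero residuals, and its reward in each period is at least $\kappa$.

In the marginal on a set $I$ with $|I|\le k$, the bracket subtracts $\kappa(1-|I|/N)$ at the zero vector and $\kappa/N$ at each unit vector. There $\nu$ has masses $(1-1/N)^{|I|}$ and $(1-1/N)^{|I|-1}/N$, which are at least as large. So these marginals are nonnegative and lie in $Q_k$. ■

### C. Reconstructing the Occupation Measure

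The *thinned instance* is obtained by adding to each site a state $\bot$. This state has reward zero and is absorbing under both actions. Independently, each site starts in $\bot$ with probability $\varepsilon$, and otherwise starts with law $\nu_i$.

For a signed measure $\mu$ on the original states, let $\mathcal E\mu$ be its image when each coordinate is independently replaced by $\bot$ with probability $\varepsilon$. This operation commutes with the transitions of each site. Hence, if $\rho$ is an occupation measure, then $\mathcal E\rho$ is nonnegative and has zero residuals in the thinned instance.

Write $\pi_t^I=\bigotimes_{i\in I}\pi_t^i$. For $y\in Q_k$ and $|J|\le k$, define the signed measures
$$
\Delta_t^J(\cdot\,;s,a)=\sum_{I\subset J}(-1)^{|J\setminus I|}\;y_t^I(\cdot\,;s,a)\otimes\pi_t^{I^c},\qquad
g_t=\mathcal E\sum_{|J|\le k}\Delta_t^J. \tag{2}
$$
The vector $g$ is our reconstruction, and it is linear in $y$. By the consistency of the marginals,
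$$\text{summing }\Delta_t^J\text{ over any coordinate in }J\text{ gives zero.}\tag{3}$$
Only $J=\emptyset$ and $J=\{i\}$ therefore contribute to the marginal of $g_t$ on site $i$, and this marginal equals $\mathcal Ey_t^{\{i\}}$.

Let $b_t$ now denote the residuals of $g$ in the thinned instance, and write $g=g^+-g^-$. We measure the infeasibility of $g$ by the convex function
$$F(y)=\sum_{t=1}^T\bigl(\|b_t\|_1+\|g_t^-\|_1\bigr).$$
The next lemma is the key step.

*Lemma 2:* Suppose the footprint is at most $m$. If $y$ consists of the marginals of a policy, then
$$F(y)\le3TN\sqrt\Lambda\,(1-\varepsilon)^{k/2}.$$
If $k=N$, then $F(y)=0$.

*Proof:* Let $\rho$ be the occupation measure of the policy. Fix $t,s,a$, and put $f=f^{sa}=\rho_t(\cdot\,;s,a)/\pi_t$. Since $\pi_t$ is a product, we have the orthogonal decomposition [15, Ch. 8]
$$f=\sum_Jf_J,\qquad f_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\mathbb E_{\pi_t}[f\mid x_I].$$
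The functions $f_J$ are orthogonal in $L^2(\pi_t)$. Moreover, $\mathbb E_{\pi_t}[f_J\mid x_U]$ equals $f_J$ if $J\subset U$, and is zero otherwise.

For $|J|\le k$ we have $\Delta_t^J(\cdot\,;s,a)=f_J\pi_t$. Let $U$ be the random set of coordinates that are not replaced by $\bot$, so that $\mathbb P(J\subset U)=(1-\varepsilon)^{|J|}$. Then
$$
\begin{aligned}
\|(\mathcal E\rho_t-g_t)(\cdot\,;s,a)\|_1
&=\mathbb E_U\,\mathbb E_{\pi_t}\Bigl|\sum_{J\subset U,\ |J|>k}f_J\Bigr|\\
&\le\Bigl(\sum_{|J|>k}(1-\varepsilon)^{|J|}\|f_J\|_2^2\Bigr)^{1/2}
\le(1-\varepsilon)^{k/2}\|f^{sa}\|_2 .
\end{aligned}
$$
There are at most $N^2$ pairs $(s,a)$, and the functions $f^{sa}$ are nonnegative. Lemma 1 thus gives
$$\sum_{s,a}\|f^{sa}\|_2\le N\Bigl(\sum_{s,a}\|f^{sa}\|_2^2\Bigr)^{1/2}\le N\Bigl\|\sum_{s,a}f^{sa}\Bigr\|_2\le N\sqrt\Lambda .$$
Hence $d_t:=\|\mathcal E\rho_t-g_t\|_1\le N\sqrt\Lambda(1-\varepsilon)^{k/2}$, and $d_t=0$ if $k=N$.

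Finally, $\mathcal E\rho$ is feasible for the thinned instance, and Markov kernels do not increase the $\ell_1$ norm. So $\|g_t^-\|_1\le d_t$ and $\|b_t\|_1\le d_t+d_{t-1}$, with $d_0=0$. Summing over $t$ finishes the proof. ■

### D. The Strengthened Relaxation

Set
$$\eta=\frac{\delta}{24H},\qquad k=\min\Bigl\{N,\ \Bigl\lceil\frac2\varepsilon\ln\frac{3TN\sqrt\Lambda}{\eta}\Bigr\rceil\Bigr\}=O\Bigl(\frac{(m+1)\log n}{\varepsilon}\Bigr).\tag{4}$$
By Lemma 2, the inequality $F(y)\le\eta$ is valid for the marginals of every policy. The function $F$ is a sum over exponentially many states, so we replace it by a sample average.

*Lemma 3:* Let $\gamma\in(0,1)$. In randomized time polynomial in $n^k$, $\log(1/\gamma)$ and the input length, one can construct a function $\hat F$ that is a sum of absolute values and negative parts of affine functions of $y$. With probability at least $1-\gamma$, it satisfies $|\hat F-F|\le\eta$ everywhere on $Q_k$.

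*Proof:* Make a list consisting of $\mathcal E\nu$, the measures $\mathcal E(\mathbf 1_z\otimes\pi_t^{I^c})$ for $t\le T$, $|I|\le k$ and $z\in\prod_{i\in I}S_i$, and their images under the $N$ kernels of the thinned instance. The list has $M=n^{O(k)}$ members. Each is a product probability measure with known factors, so their average $\bar\mu$ can be sampled and evaluated in the stated time.

All terms of $g$ and $b$ vanish outside the support of $\bar\mu$. Thus $F(y)=\mathbb E_{x\sim\bar\mu}\Phi(x,y)$, where
$$\Phi(x,y)=\frac1{\bar\mu(x)}\Bigl(\sum_{t,s}|b_t(x,s)|+\sum_{t,s,a}g_t^-(x;s,a)\Bigr).$$
Let $V=n^{O(k)}$ be the number of variables. Formula (2) defines $\Phi$ for all $y\in[0,1]^V$.

The variable $y_t^I(z;s,a)$ appears only in $g_t(x;s,a)$, $b_t(x,s)$ and $b_{t+1}(x,a)$. In each, its coefficient is the mass at $x$ of a listed measure, multiplied by an integer of absolute value at most $(N+1)^k$. Every listed measure is at most $M\bar\mu$. So $\Phi(x,\cdot)$ is Lipschitz in the maximum norm with constant $B=3VM(N+1)^k$. Since $\Phi(x,0)\le M$, we also have $0\le\Phi\le2B$ on $[0,1]^V$.

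Let $\hat F$ be the average of $\Phi(x,\cdot)$ over
$$K=\bigl\lceil8B^2\eta^{-2}\bigl(V\ln(1+4B/\eta)+\ln(2/\gamma)\bigr)\bigr\rceil$$
independent samples from $\bar\mu$. Take a grid of mesh $\eta/(4B)$ in $[0,1]^V$. By Hoeffding's inequality and a union bound, $|\hat F-F|\le\eta/2$ at all grid points with probability at least $1-\gamma$. The Lipschitz bound extends this to the whole cube with error $\eta$. ■

Our relaxation is
$$\text{maximize}\ \ R(y)-C(y)\quad\text{subject to}\quad y\in\hat Q:=\{y\in Q_k:\ \hat F(y)\le2\eta\}.\tag{5}$$
With one auxiliary variable for each absolute value and each negative part, this is a linear program of size $n^{O(k)}\log(2/\gamma)$.

## IV. A Policy with a Performance Guarantee

### A. Construction from the Relaxation

Given $y\in Q_k$, the policy $u_y$ first draws a set $U$ containing each site independently with probability $1-\varepsilon$. It may visit any site, but it looks only at the states of the sites in $U$.

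In period $t\le T$ and state $(x;s)$, it chooses $a$ with probability proportional to
$$\Bigl(\ \sum_{J\subset U,\ |J|\le k}\ \ \sum_{I\subset J}(-1)^{|J\setminus I|}\,\frac{y_t^I(x_I;s,a)}{\pi_t^I(x_I)}\Bigr)^{+}.\tag{6}$$
If all these numbers vanish, or if $t>T$, it makes a move of cost zero. Each decision takes $n^{O(k)}$ arithmetic operations.

*Lemma 4:* For every $y\in Q_k$,
$$R(u_y)\ge(1-\varepsilon)R(y)-2F(y),\qquad C(u_y)\le C(y)+2HF(y).$$

*Proof:* Display $\bot$ in place of the states of the sites outside $U$. The displayed process is a run of the thinned instance. By (2) and (3), the quantity inside the parentheses in (6) equals $g_t$ at the displayed state, divided by $\mathbb P(U)\pi_t^U(x_U)$. So $u_y$ chooses actions in proportion to $g_t^+$.

Let $\rho'$ be its occupation measure in the thinned instance. Put $d_t'=\|\rho_t'-g_t\|_1$ and $d_0'=0$. Both $\rho_t'$ and $g_t^+$ are obtained by applying the same action probabilities to a measure on the pairs $(x,s)$. Therefore
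$$\|\rho_t'-g_t^+\|_1=\Bigl\|\sum_a\rho_t'-\sum_ag_t^+\Bigr\|_1\le d_{t-1}'+\|b_t\|_1+\|g_t^-\|_1,$$
where the inequality follows by subtracting the two instances of (1). It follows that $d_t'\le d_{t-1}'+\|b_t\|_1+2\|g_t^-\|_1$, and so $d_t'\le2F(y)$ for all $t\le T$.

The marginal of $g_t$ on site $i$ is $\mathcal Ey_t^{\{i\}}$. Hence $g$ has reward $(1-\varepsilon)R(y)$ and cost $C(y)$. Rewards lie in $[0,1]$ and costs in $[0,H]$, so replacing $g$ by $\rho'$ changes these quantities by at most $2F(y)$ and $2HF(y)$, respectively.

In the actual system, visits to sites outside $U$ can only add reward. The periods after $T$ add nonnegative reward at no cost. ■

### B. The Main Result

*Theorem 2:* Consider an RBSC instance with one server, independent sites and any matrix of switching costs, normalized as in Section II-A. Let $\varepsilon,\delta,\gamma\in(0,1)$ and an upper bound $m$ on the footprint be given, and choose $k$ by (4). Then (5) can be constructed and solved by a randomized algorithm in time
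$$\exp\Bigl(O\Bigl(\frac{(m+1)\log^2n}{\varepsilon}\Bigr)\Bigr)$$
times a polynomial in the input length and $\log(1/\gamma)$. The same bound applies to each decision of the resulting policies. With probability at least $1-\gamma$, all of the following hold.

1. The marginals of every policy belong to $\hat Q$.
2. For every $y\in\hat Q$, we have $R(u_y)\ge(1-\varepsilon)R(y)-\delta/4$ and $C(u_y)\le C(y)+\delta/4$.
3. If $y$ solves (5) and $\hat Z=R(y)-C(y)+\delta/2$, then
$$Z(u_y)\le Z^*\le\hat Z\le Z(u_y)+\varepsilon+\delta.$$
4. If $y$ instead maximizes $(1-\varepsilon)R-C$ over $\hat Q$, and $u^*$ is an optimal policy, then
$$Z(u_y)\ge Z^*-\varepsilon R(u^*)-\delta.$$

*Proof:* The running time follows from (4), Lemma 3 and the polynomial solvability of linear programs. Assume from now on the event of Lemma 3.

The marginals of a policy satisfy $F\le\eta$ by Lemma 2, and hence $\hat F\le2\eta$. This proves 1. Conversely, every $y\in\hat Q$ satisfies $F(y)\le3\eta=\delta/(8H)$, so Lemma 4 gives 2.

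Let $y^*$ be the marginals of $u^*$. They lie in $\hat Q$. Since $\alpha^T\le\delta/2$ and the costs are nonnegative,
$$R(y^*)\ge R(u^*)-\delta/2,\qquad C(y^*)\le C(u^*).$$
This gives $Z^*\le\hat Z$. For $y$ as in 3, part 2 and the bound $R(y)\le1$ give
$$Z(u_y)\ge R(y)-C(y)-\varepsilon-\delta/2=\hat Z-\varepsilon-\delta.$$
For $y$ as in 4, part 2 gives
$$Z(u_y)\ge(1-\varepsilon)R(y^*)-C(y^*)-\delta/2\ge Z^*-\varepsilon R(u^*)-\delta.\qquad■$$

Applying Theorem 2 with both accuracies equal to $\varepsilon/2$, together with Proposition 1, gives the table in Section I. In particular, we obtain the following.

*Corollary 1:* Suppose that all but $m_0$ of the independent sites are $\tau$-recovering, with $m_0$ and $\tau$ polylogarithmic in $n$. Then the normalized RBSC problem with arbitrary switching costs has a randomized quasi-polynomial-time additive approximation scheme. It computes both a policy and an upper bound on $Z^*$.

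Two consequences of Theorem 2 go beyond an additive error. First, $\delta$ can be inverse polynomial without changing the form of the running time. Without switching costs, part 4 then gives $Z(u_y)\ge(1-\varepsilon)Z^*-\delta$, which is meaningful even when rewards are rare. Second, parts 1 and 2 concern the whole polytope. One can therefore maximize the reward under a budget on the expected discounted switching cost. The resulting policy earns a fraction $1-\varepsilon$ of the constrained optimum, up to $\delta$, and exceeds the budget by at most $\delta/4$.

## V. Conclusions

The marginal relaxations of the RBSC problem can have a constant gap up to linear order. After one valid constraint is added, polylogarithmic order suffices for fixed accuracy whenever the server has a polylogarithmic footprint. The same constraint justifies the reconstruction of a policy from the marginals, with no assumption on the switching costs. Under standard complexity hypotheses, independence cannot be dropped, the running time cannot be made quasi-polynomial in $1/\varepsilon$, and no polynomial-time scheme covers all the instances of Corollary 1.

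Our results are theoretical. The linear program is far too large for practical use as written, and its bound is valid with high probability rather than with certainty. Projects that are frozen when passive generally have a large footprint, so we obtain no efficient algorithm for them over long horizons. It remains open whether the sampling can be derandomized, and whether uncontrolled sites with arbitrary switching costs admit a polynomial-time scheme.
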